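\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bd}{\bm{d}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\brho}{\bm{\rho}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\w}{\bm{w}}
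\newcommand{\E}{\mathrm{e}}
\newcommand{\MA}{\operatorname{MA}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\nm}[1]{\|#1\|}

\title{Deep Neural Networks Learn Hilbert-Valued Functions\\ With Hidden Anisotropy At The Optimal Exponential Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Solution maps of parametric PDEs are often holomorphic, Hilbert-valued functions of $d$ variables whose anisotropy is hidden from the learner. Adcock, Brugiapaglia, Dexter and Moraga showed that a Deep Neural Network (DNN) trained on $m$ uniform random samples can approximate such a function with an error that is exponentially small in $m^{1/(2d)}$, up to logarithms. We raise this power to $m^{1/d}$, remove the logarithms and determine what hidden anisotropy costs. First, we give a convex training problem that uses neither the anisotropy nor the size of the adversarial noise. For each target function its error is $\exp(-(\Gamma-o(1))m^{1/d})$ with high probability, where $\Gamma$ depends on the anisotropy and the noise level through a complex Monge--Amp\`ere obstacle problem. No method has a larger exponent, even if it is told both. Second, we consider guarantees that hold for all targets at once. When $d\geq2$, hiding the anisotropy then asymptotically doubles the optimal number of samples. Chebyshev samples attain the resulting exponent, and uniform samples attain it up to an explicit factor that depends only on the least smooth variable.
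\end{abstract}

\section{Introduction}

Most approximation theory for Deep Neural Networks (DNNs) shows that an accurate network exists, without saying whether it can be trained from a given number of samples. Adcock, Brugiapaglia, Dexter and Moraga \cite{ABDM21} addressed this with what they called a \emph{practical existence theorem}. It concerns Hilbert-valued functions on $[-1,1]^d$ with a bounded holomorphic extension to a Bernstein polyellipse. The shape of the polyellipse, i.e.\ the \emph{anisotropy}, is unknown, and is constrained only through a parameter $\gamma$. They constructed a ReLU architecture and a loss function whose minimizers, given $m$ uniform random samples, satisfy
\begin{equation}\label{old}
\nm{f-f_{\hat\Phi}}_{L^2}\lesssim \exp\big(-\gamma(m/\mathcal L)^{1/(2d)}/\sqrt2\big)+E_2+\nm{f-\cP_hf}_{L^\infty}
\end{equation}
for large $m$, with probability $1-\varepsilon$. Here $\mathcal L\gtrsim\log(2m)\log(2m/\varepsilon)$ is polylogarithmic, $E_2$ is the root mean square of the noise and $\cP_h$ projects onto a discretization of the Hilbert space. This result leaves three questions.

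\textbf{(1)} Best $m$-term polynomial approximation converges exponentially in $m^{1/d}$. What is the best rate from $m$ samples, including the constant in the exponent?

\textbf{(2)} How does this rate depend on the noise?

\textbf{(3)} How many more samples are needed because the anisotropy is hidden?

\subsection{Motivations}

Solution maps of many parametric PDEs are holomorphic \cite{CD15}. Each sample requires a PDE solve, whose error is small but not random, and the region of holomorphy is seldom known. The constant in the exponent matters here. If the error is $\exp(-\Gamma m^{1/d})$, then accuracy $\eta$ requires $(\log(1/\eta)/\Gamma)^d$ samples, so losing a factor of two in $\Gamma$ multiplies the cost by $2^d$. In particular, rates with unspecified constants cannot settle question (3).

\subsection{Contributions}

The answer to (3) depends on whether the guarantee is to hold with high probability \emph{for each} $f$, or with high probability \emph{for all} $f$ at once. We treat both cases, writing the noise level as $E_2\leq\exp(-tm^{1/d})$ with $0<t\leq\infty$.

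\textbf{(a)} \emph{For each $f$, hidden anisotropy is free.} Theorem \ref{t:main} gives a convex training problem with error $\exp(-(\Gamma(\brho,t)-o(1))m^{1/d})$ from uniform samples, for every polyellipse parameter $\brho$ and every $t$. The procedure uses neither $\brho$ nor $t$. For large $m$, its minimizers also satisfy \eqref{old} for all $f$.

\textbf{(b)} \emph{For all $f$, it costs a factor of two.} Theorem \ref{t:all} gives rates that are exponential in $m^{1/d}$ for all $f$ at once. With exact Chebyshev samples, the rate on the class of \cite{ABDM21} is the optimal rate for known anisotropy with $m$ replaced by $m/2$. With uniform samples, the exponent we obtain is smaller by an explicit factor that does not depend on $d$.

\textbf{(c)} \emph{Optimality.} Theorem \ref{t:lower} shows that the exponent in (a) cannot be improved, even when $\brho$ and $t$ are known. It also shows that, for $d\geq2$, no choice of sample points avoids the factor of two in (b).

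All these results are asymptotic in $m$ for fixed $d$ and $\brho$. As in \cite{ABDM21}, the hidden layers emulate polynomials and only the output layer is trained.

\subsection{Related work}

The closest work after \cite{ABDM21} is \cite{ABDM24}. For hidden anisotropy, it obtains rates that are exponential in $(m/L)^{1/(2d)}$ for uniform samples and in $(m/L)^{1/d}$ for Chebyshev samples, with $L$ polylogarithmic. Later practical existence theorems mainly concern algebraic rates in infinitely many variables \cite{survey,ADM24}. Unknown anisotropy for functions of finite smoothness is studied in \cite{AG26}. For known smoothness, sampling inequalities give exponential rates in terms of the fill distance, without sharp constants \cite{RZ10}. The sharp constant for Kolmogorov widths of classes of holomorphic functions is known through the work of Zahariuta and Nivoche; see \cite{Niv04}.

In one variable, stable recovery from equispaced or uniform random samples converges at most root-exponentially \cite{PTK11,APS19,XZ24}. This is why the noise enters our exponent nonlinearly. Our obstacle problem is a multivariate relative of Rakhmanov's constrained equilibrium problem \cite{Rak96}.

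Several ideas in the proofs come from elsewhere. We rely on the equidistribution of weighted Fekete points \cite{BBW11}. The connection between random determinants and Monge--Amp\`ere equations, and the idea of smoothing a log-determinant using subharmonicity, are due to Berman \cite{Ber17,Ber18}. Our regularizer uses a comparison principle of Lepski type \cite{GL11}. One step is a sample compression argument of the kind used in scenario optimization \cite{CG08}. Finally, the factor of two parallels the fact that $2s$ measurements are needed to recover all $s$-sparse vectors \cite{CDD09}.

\section{Learning Hilbert-valued functions via DNNs}

\subsection{Setup}

Let $\cU=[-1,1]^d$. We write $\varrho$ for the uniform probability measure on $\cU$ and $\varpi=\pi^{-d}\prod_j(1-y_j^2)^{-1/2}\,\mathrm d\y$ for the Chebyshev measure, so that $\varpi\geq(2/\pi)^d\varrho$. Sample points $\y_1,\ldots,\y_m$ are called \emph{uniform} or \emph{Chebyshev} if they are drawn independently from $\varrho$ or $\varpi$, respectively. Throughout,
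\[
n=m^{1/d}.
\]
Let $\cV$ be a real separable Hilbert space, $\cV_h$ a subspace with basis $\varphi_1,\ldots,\varphi_K$, $K\geq1$, and $\cP_h$ the orthogonal projection onto $\cV_h$. We write $\nm{\cdot}_2$ for the norm of $L^2_\varrho(\cU;\cV)$, $\nm{\cdot}_\infty$ for the supremum norm on $\cU$, and
\[
|f|_m^2=\frac1m\sum_{i=1}^m\nm{f(\y_i)}_\cV^2 .
\]
The last notation is also used for vectors in $\cV^m$. The degree of a polynomial is its total degree.

\subsection{DNNs}

We use feedforward ReLU networks $\Phi:\bbR^d\to\bbR^K$. Such a network defines the $\cV_h$-valued function $f_\Phi=\sum_{j=1}^K(\Phi)_j\varphi_j$. For a class $\cN$ of networks, $\mathrm{depth}(\cN)$, $\mathrm{size}(\cN)$ and $\mathrm{param}(\cN)$ count the layers, the nonzero weights and biases, and the trainable parameters. We identify a network with its parameters.

\subsection{Problem statement}

The data $\bd=(d_i)_{i=1}^m$ have the form
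\begin{equation}\label{data}
d_i=f(\y_i)+e_i\in\cV_h,\qquad i=1,\ldots,m.
\end{equation}
The noise $\bm e=(e_i)$ is adversarial: it may depend on $f$ and on all the sample points. The measurement and discretization errors are
\[
E_2=|\bm e|_m,\qquad E_3=\nm{f-\cP_hf}_2 .
\]

\begin{problem}
From the data \eqref{data}, and without knowing the anisotropy of $f$ or the size of $E_2$, train a DNN $\hat\Phi$ with $\nm{f-f_{\hat\Phi}}_2\leq\E^{-(\Gamma-o(1))n}+E_3$, where $\Gamma$ is as large as possible.
\end{problem}

\section{Holomorphy, hidden anisotropy and the optimal exponents}

\subsection{Holomorphy and polynomial approximation}

For $\brho>\bm1$ we always write $\ba=(\log\rho_j)_{j=1}^d$. Let $G(z)=\log|z+\sqrt{z^2-1}|\geq0$ be the Green function of $[-1,1]$. The Bernstein polyellipse is
\[
\cE_{\brho}=\{\z\in\bbC^d:G(z_j)\leq a_j\ \forall j\}=\{\z\in\bbC^d:|z_j-1|+|z_j+1|\leq2\cosh a_j\ \forall j\}.
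\]
The class $\cB(\brho)$ consists of those $f:\cU\to\cV$ that extend holomorphically to $\cE_{\brho}$, with values of norm at most one in the complexification of $\cV$.

Let $\Psi_{\bnu}$ and $T_{\bnu}$, $\bnu\in\bbN_0^d$, be the tensor Legendre and Chebyshev polynomials, orthonormal for $\varrho$ and $\varpi$, respectively. For $f=\sum c_{\bnu}T_{\bnu}$ define
\[
\nm{f}_{\ba}^2=\sum_{\bnu}\nm{c_{\bnu}}_\cV^2\prod_{j=1}^d\cosh(2a_j\nu_j).
\]
By Parseval's identity this is the mean of $\nm{f(\cos(\bm\phi+\mathrm i\ba))}^2$ over $\bm\phi\in[0,2\pi]^d$. Hence $\nm f_{\ba}\leq1$ for $f\in\cB(\brho)$. The norm increases with $\ba$, and $\nm f_2\leq(\pi/2)^{d/2}\nm f_{\ba}$. Set
\[
\Sigma_{\ba}=\{\x\in[0,\infty)^d:\ba\cdot\x\leq1\},\qquad \gamma_{\ba}=\vol(\Sigma_{\ba})^{-1/d}=\Big(d!\prod_{j=1}^da_j\Big)^{1/d}.
\]
Keeping the $s$ terms whose indices lie in a dilate of $\Sigma_{\ba}$ gives the error $\exp(-(\gamma_{\ba}-o(1))s^{1/d})$; see \eqref{trunc}.

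\subsection{Hidden anisotropy}

The class $\mathcal{HA}(\gamma,\epsilon,d)$ of \cite{ABDM21} is the union of the $\cB(\brho)$ with
\[
\gamma_{\ba}\geq\bar\gamma:=(d+1)(1+\epsilon)^{1/d}\gamma .
\]
We allow a general set of possible anisotropies.

\begin{definition}
For a nonempty compact set $A\subset(0,\infty)^d$, let $\cB(A)$ be the union of the $\cB(\brho)$ with $\ba\in A$, and let $\alpha$ be the smallest coordinate of any point of $A$. For $0<t\leq\infty$ define
\[
\gamma_A=\min_{\ba,\ba'\in A}\vol(\Sigma_{\ba}\cup\Sigma_{\ba'})^{-1/d},\qquad
\Gamma_A(t)=\sup_{0<M<\min\{t,\gamma_A\}}M\Big(1-\frac{g(M/\gamma_A)}{\alpha}\Big),
\]
where $g(\beta)=\log\frac{1+\sqrt\beta}{1-\sqrt\beta}$.
\end{definition}

Note that $0<\Gamma_A(t)\leq\min\{t,\gamma_A\}$. Moreover,
\begin{equation}\label{calpha}
\Gamma_A(\infty)=c(\alpha)\gamma_A,\qquad c(\alpha)=\sup_{0<\beta<1}\beta\big(1-g(\beta)/\alpha\big).
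\end{equation}
The factor $c(\alpha)$ is independent of $d$, tends to one as $\alpha\to\infty$, and exceeds $1/10$ for $\alpha\geq2$ (take $\beta=1/4$).

Let $d\geq2$ and $0<\alpha\leq\bar\gamma/(d!)^{1/d}$. The part of $\mathcal{HA}(\gamma,\epsilon,d)$ with $\ba\geq\alpha\bm1$ is $\cB(A)$ for $A=\{\ba\geq\alpha\bm1:\gamma_{\ba}=\bar\gamma\}$. For this set,
\begin{equation}\label{two}
2-4\,d!\,(\alpha/\bar\gamma)^d\leq(\bar\gamma/\gamma_A)^d\leq2 .
\end{equation}
The upper bound is clear. For the lower bound, take $\ba=(\alpha,\ldots,\alpha,b)$ and $\ba'=(b,\alpha,\ldots,\alpha)$ in $A$. Then $\Sigma_{\ba}\cap\Sigma_{\ba'}\subseteq\Sigma_{(\ba+\ba')/2}$, and the latter set has volume at most $(4\alpha/b)\vol(\Sigma_{\ba})$, where $\alpha/b=d!(\alpha/\bar\gamma)^d$.

\subsection{The exponent for uniform samples}

Let $\Omega$ be the interior of $\cE_{\brho}$. For a bounded plurisubharmonic (psh) function $u$, let $\MA(u)=(\frac{\mathrm i}{\pi}\partial\bar\partial u)^d$ be its Monge--Amp\`ere measure \cite{BT82}. We regard $\varrho$ as a measure on $\Omega$.

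\begin{definition}\label{d:Gamma}
For $0<t\leq\infty$, let $u$ be the bounded psh function on $\Omega$ that tends to zero at $\partial\Omega$ and satisfies
\begin{equation}\label{obstacle}
u\geq-t,\qquad\MA(u)\leq d!\,\varrho,\qquad\MA(u)=d!\,\varrho\ \text{ on }\{u>-t\}.
\end{equation}
We set $\Gamma(\brho,t)=-\max_{\cU}u$.
\end{definition}

Lemma \ref{l:obstacle} shows that $u$ exists and is unique. When $d=1$ and $t=\infty$, $-u$ is the Green potential of $\varrho$ in the ellipse. In general we have the following explicit bounds.

\begin{proposition}\label{p:Gamma}
We have $\Gamma_{\{\ba\}}(t)\leq\Gamma(\brho,t)\leq\gamma_{\ba}$ and $\Gamma(\brho,t)<t$. Moreover,
\[
\frac1{30}\leq\frac{\Gamma(\brho,\infty)}{\big(d!\prod_{j=1}^da_j\min\{a_j,1\}\big)^{1/d}}\leq6 .
\]
\end{proposition}

\section{Main results}

We first describe the architecture. For $m\geq16$, let
\[
\ell=\lceil\log\log m\rceil,\qquad k=\lceil\ell n\rceil,\qquad N=\binom{k+d}{d},\qquad B=\exp(2n/\log m).
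\]
By \cite[Prop.~2.13]{OSZ}, in the form quoted in \cite{ABDM21}, for $0<\tau<1$ there is a ReLU network with outputs $(\Phi_{\bnu})_{|\bnu|_1\leq k}$ such that $\nm{\Phi_{\bnu}-\Psi_{\bnu}}_\infty\leq\tau$. Its depth is at most $C_d(1+\log k)(k+\log\tau^{-1})$ and its size is at most $C_d(k^2+k\log\tau^{-1}+N(1+\log(k/\tau)))$. We fix this network with $\tau=\E^{-k}/\sqrt N$, and let $\cN$ consist of its compositions with a trainable output matrix in $\bbR^{K\times N}$. Then
\[
\mathrm{depth}(\cN)\leq C_dk\log k,\qquad\mathrm{size}(\cN)\leq C_dk^{d+1}+KN,\qquad\mathrm{param}(\cN)=KN .
\]
The output matrix corresponds to coefficients $z_{\bnu}\in\cV_h$ with $f_\Phi=\sum z_{\bnu}\Phi_{\bnu}$. The polynomial $p_\Phi=\sum z_{\bnu}\Psi_{\bnu}$ satisfies
\begin{equation}\label{emul}
\nm{f_\Phi-p_\Phi}_\infty\leq\E^{-k}\nm{p_\Phi}_2 .
\end{equation}
As in \cite{ABDM21}, the training problem has the form
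\begin{equation}\label{train}
\min_{\Phi\in\cN}\ |f_\Phi-\bd|_m+\cJ(\Phi).
\end{equation}

The regularizer is built from ridge regressions on the first $m'=m-\lceil m/\ell\rceil$ samples. Write $|f|_{\rm tr}^2=m^{-1}\sum_{i\leq m'}\nm{f(\y_i)}_\cV^2$ and
\[
\Theta=\{1/k,2/k,\ldots,\ell\}^d\times\{1,\E^{-1},\ldots,\E^{-k}\}.
\]
For $\theta=(\ba',\lambda)\in\Theta$, let $p_\theta$ minimize $|p-\bd|_{\rm tr}^2+\lambda^2\nm p_{\ba'}^2$ over $\cV_h$-valued polynomials of degree at most $k$. Set
\[
R_\theta=|p_\theta-\bd|_m,\qquad Q_\theta(p)=\big(|p|_{\rm tr}^2+\lambda^2\nm p_{\ba'}^2\big)^{1/2},\qquad\kappa_\theta=\max_{p\neq0}\frac{\nm p_2}{Q_\theta(p)},
\]
with the maximum over the same space. Expanding in an orthonormal basis of $\cV_h$ shows that real-valued polynomials give the same $\kappa_\theta$. We define
\begin{equation}\label{J}
\cJ(\Phi)=\big(\nm{p_\Phi}_{\bm1/\ell}-1\big)_++\max_{\theta\in\Theta}\frac{\big(\nm{p_\Phi-p_\theta}_2-BR_\theta\big)_+}{B\kappa_\theta}.
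\end{equation}
The second term is the least noise level at which $\Phi$ is compatible with all the $p_\theta$. It is formed from polynomially many (in $m$) least-squares and eigenvalue problems. With this choice, \eqref{train} is convex and coercive in the trainable parameters.

\begin{theorem}\label{t:main}
Let $d\geq1$, let the samples be uniform and let $\cJ$ be as in \eqref{J}. For every $\brho>\bm1$ the following hold.

\emph{(i)} Let $0<t\leq\infty$, $\delta>0$, $m\geq m_0(d,\brho,t,\delta)$ and $f\in\cB(\brho)$. With probability at least $1-\exp(-m/\log^{3d}m)$, for all data \eqref{data} with $E_2\leq\exp(-tm^{1/d})$, every minimizer $\hat\Phi$ of \eqref{train} satisfies
\begin{equation}\label{mainbound}
\nm{f-f_{\hat\Phi}}_2\leq\exp\big(-(\Gamma(\brho,t)-\delta)\,m^{1/d}\big)+E_3 .
\end{equation}

\emph{(ii)} Let $m\geq m_0(d,\brho)$ and $0<\varepsilon<1$, and suppose that $\widetilde m:=m/(\sqrt{\log m}\,\log(2m/\varepsilon))\geq1$. With probability at least $1-\varepsilon$, for all $f\in\cB(\brho)$ and all data \eqref{data}, every minimizer satisfies
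\[
\nm{f-f_{\hat\Phi}}_2\leq C(E_1+E_2)+E_3,\qquad E_1=\exp\big(-\widetilde m^{1/(2d)}\big).
\]
Here $C$ is universal and the event does not depend on $\brho$.

For Chebyshev samples, \emph{(i)} holds with $\min\{t,\gamma_{\ba}\}$ in place of $\Gamma(\brho,t)$.
\end{theorem}

Since $\widetilde m\gtrsim\sqrt{\log m}\cdot m/\mathcal L$, part (ii) implies \eqref{old} for each fixed $\gamma$ and large $m$. The gain is in part (i). For example, if $f\in\mathcal{HA}(\gamma,\epsilon,d)$ has all $\rho_j\geq\E$ and the data are exact, then Proposition \ref{p:Gamma} bounds the first term of \eqref{mainbound} by $\exp(-(d+1)\gamma m^{1/d}/30)$ for small $\delta$.

The next result gives rates of this order for all $f$ at once. Its regularizer does not depend on the data. It is continuous and coercive, but in general not convex.

\begin{theorem}\label{t:all}
Let $A\subset(0,\infty)^d$ be nonempty and compact, and use \eqref{train} with
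\[
\cJ(\Phi)=\big(\min_{\ba\in A}\nm{p_\Phi}_{\ba}-1\big)_+ .
\]
Let the samples be uniform, $0<t\leq\infty$ and $\delta>0$. There are $c,m_0>0$, depending only on $A,t,\delta$, such that the following holds for $m\geq m_0$ with probability at least $1-\E^{-cm}$. For all $f\in\cB(A)$ and all data \eqref{data} with $E_2\leq\exp(-tm^{1/d})$, every minimizer satisfies
\[
\nm{f-f_{\hat\Phi}}_2\leq\exp\big(-(\Gamma_A(t)-\delta)\,m^{1/d}\big)+E_3 .
\]
For Chebyshev samples, the same holds with $\min\{t,\gamma_A\}$ in place of $\Gamma_A(t)$.
\end{theorem}

For the lower bounds, a \emph{method} is any Borel map $(\y_i,d_i)_{i=1}^m\mapsto\hat f\in L^2_\varrho(\cU;\cV)$. It may depend on $\brho$, $A$ and $t$.

\begin{theorem}\label{t:lower}
Fix $\brho>\bm1$, a nonempty compact set $A\subset(0,\infty)^d$, $0<t\leq\infty$ and $\delta>0$. The following hold for all sufficiently large $m$ and every method.

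\emph{(i)} There are a $\cV_h$-valued $f\in\cB(\brho)$ and a fixed $\bm e\in\cV_h^m$ with $E_2\leq\exp(-tm^{1/d})$ such that, for uniform samples,
\[
\nm{f-\hat f}_2\geq\exp\big(-(\Gamma(\brho,t)+\delta)\,m^{1/d}\big)
\]
with probability at least $1-3/m$. For Chebyshev samples, the same holds with $\min\{t,\gamma_{\ba}\}$ in place of $\Gamma(\brho,t)$.

\emph{(ii)} For any $\y_1,\ldots,\y_m\in\cU$, there are a $\cV_h$-valued $f\in\cB(A)$ and $\bm e\in\cV_h^m$ with $E_2\leq\exp(-tm^{1/d})$ such that
\[
\nm{f-\hat f}_2\geq\exp\big(-(\min\{t,\gamma_A\}+\delta)\,m^{1/d}\big).
\]
\end{theorem}

Thus the exponents in Theorem \ref{t:main}(i) are optimal. Since $\Gamma(\brho,t)<t$, taking $t$ small also shows that no method based on uniform samples has an error bound $C(\E^{-cm^{1/d}}+E_2)$.

Now consider the whole class $\mathcal{HA}(\gamma,\epsilon,d)$, with $d\geq2$ and exact Chebyshev samples. Apply Theorem \ref{t:all} to the sets $A$ in \eqref{two}, letting $\alpha$ and $\delta$ tend to zero sufficiently slowly with $m$. With probability tending to one, this gives the approximation error
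\[
\exp\big(-(\bar\gamma-o(1))\,(m/2)^{1/d}\big)
\]
for all $f$ in the class whose parameter satisfies $m\geq m_0(\brho)$. A threshold depending on $\brho$ is also present in \cite{ABDM21}. Theorem \ref{t:lower}(ii), applied to the pairs used to prove \eqref{two}, shows that the divisor $2$ cannot be reduced for any choice of points. If $\ba$ is known and $\gamma_{\ba}=\bar\gamma$, the same two theorems with $A=\{\ba\}$ give $m$ in place of $m/2$. So hiding the anisotropy asymptotically doubles the sample complexity.

The two kinds of guarantee differ for uniform samples too. If $\alpha$ and $\bar\gamma/\alpha$ are large and $A$ is one of these pairs, then $\Gamma(\brho,\infty)\geq c(\alpha)\bar\gamma>\gamma_A$ for both of its members. Hence no method satisfies \eqref{mainbound} for all $f$ at once.

The proofs are in Appendix \ref{app}. They bound the size of a polynomial, or of a difference of two polynomials with different anisotropies, that is small at the sample points. In Theorem \ref{t:main}(i), the $o(m)$ held-out samples then limit the harm that a wrong anisotropy can do.

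\section{Conclusion}

We have found the optimal exponential rate for learning a holomorphic, Hilbert-valued function from noisy uniform samples, and attained it by training a DNN without knowledge of the anisotropy or the noise level. We have also found the exact cost of hidden anisotropy for guarantees that hold for all functions at once.

There are several limitations. For uniform samples and exact data, the best exponent for all $f\in\cB(A)$ is only located between $c(\alpha)\gamma_A$ and $\gamma_A$. Proposition \ref{p:Gamma} shows that some loss as $\alpha\to0$ is unavoidable. The thresholds $m_0$ are not explicit and may be much larger than that of \cite{ABDM21}. For a given $m$ our networks are also larger, with $O_d(Km(\log\log m)^d)$ trainable parameters. We make no claim about their numerical performance.

\appendix
\section{Proofs of the main results}\label{app}

Unless stated otherwise, constants $c,C>0$ may depend on the fixed parameters ($d$, $\brho$, $A$, $t$, $\delta$ and auxiliary small numbers), but not on $m$, $f$ or $\cV_h$. We always take $m$ sufficiently large. An event has \emph{overwhelming probability} if its probability is at least $1-\E^{-cm}$. When a single $\brho$ is under discussion, $\alpha=\min_ja_j$.

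\subsection{Polynomial inequalities}

We have $\sum_{|\bnu|_1\leq q}\Psi_{\bnu}^2\leq(q+1)^{2d}$ on $\cU$ and $|T_{\bnu}|^2\leq2^d\prod_j\cosh(2a_j\nu_j)$ on $\cE_{\brho}$. So a polynomial of degree at most $q$ with $r$ Chebyshev terms satisfies
\begin{equation}\label{nik}
\nm p_\infty\leq(q+1)^d\nm p_2,\qquad\sup_{\cE_{\brho}}\nm{p}\leq(2^dr)^{1/2}\nm p_{\ba}.
\end{equation}
Let $\Pi_S$ truncate a Chebyshev series to the index set $S$, and let $\Pi_q$ truncate it to degree $q$. If $T\geq1$ and $S\supseteq\{\bnu:\ba\cdot\bnu\leq T\}$, then
\begin{equation}\label{trunc}
\nm{f-\Pi_Sf}_\infty\leq2^d\Big(\sum_{\ba\cdot\bnu>T}\E^{-2\ba\cdot\bnu}\Big)^{1/2}\nm f_{\ba}\leq2^d(1+T/\alpha)^{d/2}\E^{1-T}\nm f_{\ba}.
\end{equation}
The first step is the Cauchy--Schwarz inequality. The second uses $\E^{-2\ba\cdot\bnu}\leq\E^{2-2T}\E^{-2\ba\cdot\bnu/T}$ and sums geometric series. For $\Pi_q$ we may take $T=\alpha q$.

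We also use the Remez inequality of \cite{BG73}. Let $I\subset\bbR^d$ be a cube, $0<\beta<1$, and $E\subseteq I$ measurable with $\vol(I\setminus E)\leq\beta^d\vol(I)$. If $p$ has degree at most $q$, then
\begin{equation}\label{remez}
\sup_I|p|\leq\cosh(qg(\beta))\sup_E|p|\leq\E^{qg(\beta)}\sup_E|p|.
\end{equation}
This extends to complex- and $\cV$-valued polynomials by applying a real linear functional that norms the largest value of $p$. Since $\E^{g(\beta)}\leq4d/(1-\beta^d)$, and $g(\vartheta^2)<3\vartheta$ for $0<\vartheta\leq1/2$, for $p\neq0$ and $q\geq1$ we obtain
\begin{align}
\varrho\{|p|\leq\E^{-qx}\nm p_\infty\}&\leq4d\,\E^{-x},&&x>0,\label{small}\\
\vol\{\y\in I:|p(\y)|\geq\E^{-3\vartheta q}\sup\nolimits_I|p|\}&\geq\vartheta^{2d}\vol(I),&&0<\vartheta\leq1/2.\label{large}
\end{align}

\subsection{The obstacle problem}

We recall the comparison principle \cite{BT82}. If $u,v$ are bounded and psh on $\Omega$ and $\liminf(u-v)\geq0$ at $\partial\Omega$, then
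\begin{equation}\label{CP}
\int_{\{u<v\}}\MA(v)\leq\int_{\{u<v\}}\MA(u).
\end{equation}
If $\MA(u)$ also has finite mass, then applying this to $v+\xi(|\z|^2-\sup_\Omega|\z|^2)$, $\xi>0$, gives
\begin{equation}\label{dom}
\MA(u)\leq\MA(v)\text{ on }\{u<v\}\quad\Longrightarrow\quad v\leq u .
\end{equation}
Put $\mu=d!\,\varrho$, $\psi(\z)=\max_jG(z_j)/a_j-1$ and $t_*=\pi\gamma_{\ba}/2$. The product formula \cite{Blo00} gives $\MA(\psi)=\varpi/\prod_ja_j$, and therefore $\MA(t_*\psi)\geq\mu$. We call a bounded psh function $v\leq0$ a \emph{subsolution} if $\MA(v)\geq\mu$ on $\{v>-t\}$.

\begin{lemma}\label{l:obstacle}
The function $u$ of Definition \ref{d:Gamma} exists, is unique and dominates every subsolution. It satisfies $u\geq t_*\psi\geq-t_*$, is independent of $t$ for $t>t_*$, and has a continuous restriction to $\cU$. Moreover, $\Gamma(\brho,t)\leq\gamma_{\ba}$ and $\Gamma(\brho,t)<t$.
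\end{lemma}

\begin{proof}
Let $w\geq-t$ be bounded and psh, with zero boundary values and $\MA(w)\leq\mu$. If $v$ is a subsolution, then $v>-t$ on $\{w<v\}$, so \eqref{dom} gives $v\leq w$. This proves domination and uniqueness.

For existence, let $t<\infty$ and $F_j(x)=\min\{1,j(x+t)_+\}$. By \cite{CK06}, the equation $\MA(w)=F(w)\mu$ has a solution in Cegrell's class $\mathcal F$ if the domain is bounded and hyperconvex, $\mu$ is finite and vanishes on pluripolar sets, and $F\geq0$ is bounded, continuous and nondecreasing. This applies here because $\Omega$ is convex and $\mu\leq\MA(t_*\psi)$. Let $u_j$ be the solution for $F_j$. Since $\MA(u_j)\leq\MA(t_*\psi)$, the comparison theorem in that class \cite[Thm.~5.15]{Ceg04} gives $t_*\psi\leq u_j\leq0$. So $u_j$ is bounded with zero boundary values, and \eqref{dom} with $v=-t$ gives $u_j\geq-t$.

Each $u_j-1/j$ is a subsolution, so $u_j-1/j\leq u_l$ for all $j,l$. Hence the $u_l$ converge uniformly to a psh function $u\geq\max\{-t,t_*\psi\}$, and $\MA(u_l)\to\MA(u)$ weakly. For $l\geq j$ we have $F_j(u_l)\mu\leq\MA(u_l)\leq\mu$. Letting $l\to\infty$ and then $j\to\infty$ yields \eqref{obstacle}. If $t>t_*$, then $u>-t$ everywhere, so the same $u$ is the solution for every $t\in(t_*,\infty]$.

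For continuity, let $0<\xi<1$ and $\bm b\in\cU$. The map $L\z=(1-\xi)\z+\xi\bm b$ sends $\Omega$ and $\cU$ into themselves and scales $\varrho$ by $(1-\xi)^d$. Hence $u\circ L/(1-\xi)$ is a subsolution, and $u(L\z)\leq(1-\xi)u(\z)$. Fix $\x\in\cU$. For $\z\in\cU$ near $\x$ we may take $\bm b=(1-\xi)(\x-\z)/\xi$, which gives
\[
\liminf_{\cU\ni\z\to\x}u(\z)\geq u((1-\xi)\x)/(1-\xi).
\]
A segment in $\bbC$ is not thin at its endpoints, so the right-hand side has upper limit $u(\x)$ as $\xi\to0$. Thus $u|_\cU$ is lower, as well as upper, semicontinuous.

Finally, write $\Gamma=\Gamma(\brho,t)$. The measure $\MA(\psi)$ is carried by $\cU$, where $u\leq\Gamma\psi$. So $u\leq\Gamma\psi$ on $\Omega$ by \eqref{dom}. For $0<M<\Gamma$, \eqref{CP} with $v=M\psi$ gives $M^d/\prod_ja_j\leq d!$, whence $\Gamma\leq\gamma_{\ba}$. If $\Gamma=t$, then $u=t\psi$ on $\cU$, and so on $\Omega$ by \eqref{dom}. This contradicts $\MA(u)\leq\mu$, since $\varpi$ has unbounded density.
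\end{proof}

\subsection{Random determinants}

The first lemma compares a symmetric polynomial at random points with its value at any configuration having the same limiting distribution.

\begin{lemma}\label{l:random}
Let $Y=(Y_1,\ldots,Y_r)$ consist of independent points with law $\varsigma$ on $\cU$, where $\mathrm d\varsigma/\mathrm d\varrho\in L^{3/2}_\varrho$. Let $P\neq0$ be a complex polynomial on $(\bbR^d)^r$, of degree at most $q\geq1$ in each of its $r$ arguments.

\emph{(i)} For $\zeta>0$, we have $\log|P(Y)|\geq\bbE\log|P(Y)|-\zeta qr$ with probability at least $1-\E^{-cr}$, where $c=c(\varsigma,\zeta)>0$.

\emph{(ii)} Let $\varsigma\leq C_0\varrho$. Consider a sequence of such $(r,q,P)$ with $r\to\infty$ and $|P|$ symmetric in its arguments. Let $x\in\cU^r$ be configurations with $P(x)\neq0$ whose empirical measures converge weakly to $\varsigma$. Then $\bbE\log|P(Y)|\geq\log|P(x)|-o(qr)$.
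\end{lemma}

\begin{proof}
(i) The variable $\log|P(Y)|$ is integrable by H\"older's inequality. Freezing all arguments but the $i$th gives a polynomial $p$, which is almost surely nonzero. By \eqref{small} and H\"older's inequality, the nonnegative variable $q^{-1}\log(\nm p_\infty/|p(Y_i)|)$ exceeds $z$ with conditional probability at most $C\E^{-z/3}$, uniformly in $p$. The $i$th Doob martingale difference $\Delta_i$ of $\log|P(Y)|$ is the expectation of $\log|p(Y_i)|-\int\log|p|\,\mathrm d\varsigma$ given $Y_1,\ldots,Y_i$. By Jensen's inequality,
\[
\bbE\big[\exp(|\Delta_i|/(6q))\mid Y_1,\ldots,Y_{i-1}\big]\leq C .
\]
So the conditional expectation of $\exp(-\lambda\Delta_i/q)$ is at most $\exp(C'\lambda^2)$ for $0\leq\lambda\leq1/12$. Chernoff's bound gives (i).

(ii) Fix $\tau>0$. If $Z$ is a standard Cauchy variable, $y\in\bbR$ and $z\in\bbC$, the Poisson formula for the half-plane gives
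\[
\bbE\log|y+\tau Z-z|=\log\big|y-\operatorname{Re}z+\mathrm i(\tau+|\operatorname{Im}z|)\big| .
\]
This is $\tau^{-1}$-Lipschitz in $y$. It exceeds $\log|y-z|$ by an amount between $0$ and $\log(1+\tau/|y-z|)\leq(\tau/|y-\operatorname{Re}z|)^{1/2}$. Let $p\neq0$ be a univariate polynomial of degree at most $q$. Factoring $p$ shows that $\bbE\log|p(y+\tau Z)|$ is $(q/\tau)$-Lipschitz and at least $\log|p(y)|$, and that the excess has mean at most $2q\sqrt\tau$ over $[-1,1]$.

Define $F(y)=\bbE\log|P(y+\tau\bm Z)|$ on $(\bbR^d)^r$, where $\bm Z$ has $rd$ independent Cauchy entries. The positive part of the integrand is integrable, so we may smooth one scalar variable at a time. It follows that $F\geq\log|P|$ and that $F$ is $(q/\tau)$-Lipschitz in the $\ell^1$-norm. Also, $F-\log|P|$ is almost everywhere a telescoping sum of $rd$ nonnegative terms, one for each scalar variable. For a variable belonging to $Y_i$, integrate its term first in $Y_i$ and use $\varsigma\leq C_0\varrho$. This gives
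\[
\bbE F(Y)-\bbE\log|P(Y)|\leq2C_0d\,qr\sqrt\tau .
\]
Since $F$ is symmetric, $F(Y)\geq F(x)-qrW/\tau$, where $W=\min_\pi r^{-1}\sum_i|x_i-Y_{\pi(i)}|_1$ and $\pi$ ranges over permutations. This is the Wasserstein distance between the two empirical measures. Both converge to $\varsigma$, so $\bbE W\to0$. We conclude that
\[
\bbE\log|P(Y)|\geq\log|P(x)|-qr\big(2C_0d\sqrt\tau+o(1)\big),
\]
and $\tau$ was arbitrary.
\end{proof}

The second lemma turns a determinant bound into a sampling inequality, using a small fraction of further samples.

\begin{lemma}\label{l:boost}
Let the samples be uniform or Chebyshev. Fix $u\in C(\cU)$, $C_0\geq1$ and $0<\xi<1$, and put $m_1=\lfloor(1-\xi/2)m\rfloor$. There is $\zeta>0$ with the following property. Let $0\leq s\leq n$ and $r\leq m$. Let $L_1,\ldots,L_r$ be deterministic polynomials of degree at most $C_0n$ such that the row vector $b(\y)=\E^{-su(\y)}(L_j(\y))_{j=1}^r$ has entries bounded by $2^d$ on $\cU$. Put $H_i=\sum_{l\leq i}b(\y_l)^*b(\y_l)$. Then, with overwhelming probability, $\det H_{m_1}\geq\E^{-\zeta nm}$ implies
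\[
\sup_{\y\in\cU}|b(\y)\w|\leq\E^{3\xi n}\sqrt m\max_{i\leq m}|b(\y_i)\w|,\qquad\forall\w\in\bbC^r .
\]
\end{lemma}

\begin{proof}
Condition on the first $m_1$ points, and assume the determinant bound. For $i\geq m_1$ let $\sigma_i(\y)=\max\{|b(\y)\w|:\w^*H_i\w\leq1\}$. These functions decrease with $i$, and
\[
\det H_{i+1}=(1+\sigma_i(\y_{i+1})^2)\det H_i .
\]
Suppose that $\sigma_i(\x)>\E^{3\xi n}$, with maximizer $\w$. By uniform continuity, $\x$ lies in a cube $I\subseteq\cU$ of fixed size on which $u$ varies by at most $\xi$. Apply \eqref{large} to $\sum_jw_jL_j$ on $I$, with $\vartheta=\xi/(3C_0)$. It shows that $\sigma_i\geq\E^{\xi n}$ on a set of sampling probability at least some fixed $\pi_0\in(0,1)$.

Call step $i$ a success if $\nm{\sigma_i}_\infty\leq\E^{3\xi n}$ or $\sigma_i(\y_{i+1})\geq\E^{\xi n}$. Each step succeeds with conditional probability at least $\pi_0$. By Azuma's inequality, with overwhelming probability at least $\pi_0\xi m/4$ of the steps $m_1\leq i<m$ succeed. If $\nm{\sigma_m}_\infty>\E^{3\xi n}$, each success multiplies the determinant by at least $\E^{2\xi n}$. With $\zeta=\pi_0\xi^2/4$, this gives $\det H_m\geq\E^{\zeta nm}$. But $\det H_m\leq(\operatorname{tr}H_m/r)^r\leq(4^dm)^m$, a contradiction for large $m$. Hence $\nm{\sigma_m}_\infty\leq\E^{3\xi n}$, which proves the claim.
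\end{proof}

\subsection{Polynomials that are small at the sample points}

We begin with a single anisotropy.

\begin{proposition}\label{p:one}
Let the samples be uniform, $0<t\leq\infty$, $\delta>0$ and $\Gamma=\Gamma(\brho,t)$. The following hold with overwhelming probability.

\emph{(i)} Every real polynomial $p$ with $\nm p_{\ba}\leq1$ and $\max_i|p(\y_i)|\leq\E^{-tn}$ satisfies $\nm p_\infty\leq\E^{-(\Gamma-\delta)n}$.

\emph{(ii)} There is a real polynomial $p$ of degree at most $Cn$ with $\sup_{\cE_{\brho}}|p|\leq1$, $\max_i|p(\y_i)|\leq\E^{-tn}$ and $\nm p_2\geq\E^{-(\Gamma+\delta)n}$.
\end{proposition}

\begin{proof}
Let $u$ solve \eqref{obstacle} and write $\MA(u)=\chi\mu$, where $0\leq\chi\leq1$ and $\chi=1$ on $\{u>-t\}$. Let $\bar\chi=\int\chi\,\mathrm d\varrho$ and $\varsigma=\chi\varrho/\bar\chi$. Since $\Gamma<t$, we have $\chi=1$ near any maximum point of $u|_\cU$. In particular, $\bar\chi>0$.

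\medskip\noindent\emph{Step 1: Fekete points.}
Let $X=\cU\cup\partial\Omega$, extend $u$ by zero to $\partial\Omega$, and put $D=t_*/\alpha$. For $q\in\bbN$ and $s=q/D$, choose $\binom{q+d}{d}$ points $\x_j\in X$ that maximize the modulus of the Vandermonde determinant of degree $q$ times $\prod_j\E^{-su(\x_j)}$. The set $X$ is compact and nonpluripolar, and $u|_X$ is continuous. Hence, by \cite[Thm.~A]{BBW11}, the empirical measures of these points converge weakly to $\MA(V^*)$ as $q\to\infty$. Here $V^*$ is the upper regularization of
\[
V=\sup\{v\text{ psh on }\bbC^d:\ v\leq\log^+|\z|+O(1),\ v\leq u/D\text{ on }X\}.
\]

We claim that $V=u/D$ on $\Omega$. Let $\psi_1=\max_j(G(z_j)-a_j)$. On $\Omega$ we have $u\geq t_*\psi\geq D\psi_1$, and both $u$ and $\psi_1$ vanish on $\partial\Omega$. By the gluing lemma \cite{Kli91}, the function equal to $u/D$ on $\Omega$ and to $\psi_1$ elsewhere is psh, and it competes in the supremum. Conversely, any competitor $v$ is nonpositive on $\Omega$ by the maximum principle. The function $\max\{Dv,u\}$ equals $u$ on $\cU$, which carries $\MA(u)$, so \eqref{dom} gives $Dv\leq u$. This proves the claim.

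Number the points so that $\x_1,\ldots,\x_r$ are those in $\cU$. Since $\cU$ is open and closed in $X$, and $\binom{q+d}{d}\sim D^ds^d/d!$, we obtain
\begin{equation}\label{equi}
r/s^d\to\bar\chi,\qquad\frac1r\sum_{j\leq r}\delta_{\x_j}\to\varsigma .
\end{equation}
Let $L_j$ be the polynomials of degree at most $q$ with $L_j(\x_i)=\delta_{ij}\E^{su(\x_i)}$. Maximality and Cramer's rule give
\begin{equation}\label{lagr}
|L_j|\leq\E^{su}\quad\text{on }X .
\end{equation}
Put $b(\y)=\E^{-su(\y)}(L_j(\y))_{j\leq r}$.

\medskip\noindent\emph{Step 2: Thinning.}
Extend the samples to an infinite independent uniform sequence, and keep each $\y_i$ independently with probability $\chi(\y_i)$. The kept points $Y_1,Y_2,\ldots$ are independent with law $\varsigma$. The polynomial $P(y)=\det(L_j(y_i))_{i,j\leq r}$ takes the value $\exp(s\sum_{j\leq r}u(\x_j))$ at $(\x_1,\ldots,\x_r)$. Apply both parts of Lemma \ref{l:random} to $P$, and Hoeffding's inequality to $\sum_{i\leq r}u(Y_i)$. In view of \eqref{equi}, for each fixed $\zeta>0$ and large $q$,
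\begin{equation}\label{det}
\big|\det(b(Y_i))_{i\leq r}\big|\geq\E^{-\zeta sr}\quad\text{with probability at least }1-\E^{-cr}.
\end{equation}

\medskip\noindent\emph{Step 3: Proof of (i).}
Fix a small $\xi>0$ and take $q=\lfloor D(1-\xi)n\rfloor$. Then $r/m\to\bar\chi(1-\xi)^d<\bar\chi(1-\xi/2)$. So, with overwhelming probability, $Y_1,\ldots,Y_r$ occur among the first $m_1$ samples, in which case $\det H_{m_1}\geq|\det(b(Y_i))|^2$. By \eqref{det} with $\zeta$ small, the sampling inequality of Lemma \ref{l:boost} holds with overwhelming probability.

Let $p$ be as in (i). By \eqref{trunc} with $T=\alpha q=t_*s$, we have $|p-\Pi_qp|\leq m^C\E^{-t_*s}\leq m^C\E^{su}$ on $\cU$. Write $\Pi_qp=\sum_jw_jL_j$. For $j>r$, \eqref{nik} gives $|w_j|=|\Pi_qp(\x_j)|\leq m^C$. With $\w=(w_j)_{j\leq r}$, it follows from \eqref{lagr} that
\[
\big|p(\y)\E^{-su(\y)}-b(\y)\w\big|\leq m^C,\qquad\forall\y\in\cU .
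\]
At the samples we have $|p|\E^{-su}\leq1$, because $u\geq-t$ and $s\leq n$. Hence $|b(\y_i)\w|\leq m^C$ for all $i$. The sampling inequality now gives $\nm p_\infty\leq m^C\E^{3\xi n-s\Gamma}$, which proves (i) if $\xi$ is small enough.

\medskip\noindent\emph{Step 4: Proof of (ii).}
Take $q=\lceil D(1+\xi)n\rceil$ and $r_0=\lceil(1+\xi/2)\bar\chi m\rceil$, so that $r-r_0\geq cm$. The set $W=\{\y\in\cU:u(\y)>-\Gamma-\xi\}$ has $\varsigma(W)>0$. With overwhelming probability, at most $r_0$ of the first $m$ samples are kept, and at least $c_1r$ indices $i\in(r_0,r]$ have $Y_i\in W$, for a fixed $c_1>0$.

The modulus of the determinant in \eqref{det} is the product of the distances from each row to the span of the preceding rows. Each distance is at most $\sqrt r$. So \eqref{det} with $\zeta=c_1\xi/2$ shows that the distance is at least $\E^{-\xi s}$ for some $i>r_0$ with $Y_i\in W$. Choose a unit vector $\w$ with $b(Y_l)\w=0$ for $l<i$ and $b(Y_i)\w\geq\E^{-\xi s}$. Put $p=r^{-1/2}\sum_{j\leq r}w_jL_j$.

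By \eqref{lagr}, $|p|\leq\E^{su}$ on $X$, and so $|p|\leq1$ on $\cE_{\brho}$. Among the first $m$ samples, $p$ vanishes at those that were kept. At the others $\chi<1$, so $u=-t$ and $|p|\leq\E^{-ts}\leq\E^{-tn}$. Also $p(Y_i)\geq r^{-1/2}\E^{-s(\Gamma+2\xi)}$. These properties persist if $p$ is replaced by the real polynomial $(p(\z)+\overline{p(\bar\z)})/2$. Now \eqref{nik} gives (ii) for small $\xi$.
\end{proof}

Next we treat differences of polynomials with two different anisotropies.

\begin{proposition}\label{p:two}
Let $A$, $t$ and $\delta$ be as in Theorem \ref{t:all}. Put $\Gamma=\Gamma_A(t)$ for uniform samples and $\Gamma=\min\{t,\gamma_A\}$ for Chebyshev samples. With overwhelming probability, for all $\ba,\ba'\in A$ and all real polynomials with $\nm p_{\ba}\leq1$ and $\nm{p'}_{\ba'}\leq1$,
\[
\max_i|(p-p')(\y_i)|\leq\E^{-tn}\quad\Longrightarrow\quad\nm{p-p'}_\infty\leq\E^{-(\Gamma-\delta)n}.
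\]
\end{proposition}

\begin{proof}
Fix $0<M<\min\{t,\gamma_A\}$ and $M/\gamma_A<\beta<1$. Take $\xi>0$ so small that $(M/((1-\xi)\gamma_A))^d<(1-\xi)\beta^d$. By compactness, there is a finite set $A_0\subseteq A$ such that each $\ba\in A$ satisfies $\ba\geq(1-\xi)\bm b$ for some $\bm b\in A_0$. For $\bm b,\bm b'\in A_0$ let
\[
S=\{\bnu\in\bbN_0^d:|\bnu|_1\leq Mn/\alpha,\ (1-\xi)\bnu\in Mn(\Sigma_{\bm b}\cup\Sigma_{\bm b'})\}.
\]
Counting lattice points shows that $r=|S|$ satisfies $cm\leq r\leq(1-\xi)\beta^dm$. Given $\ba,\ba'$, one of these finitely many sets contains every $\bnu$ with $\min\{\ba\cdot\bnu,\ba'\cdot\bnu\}\leq Mn$. By \eqref{trunc}, $\Pi_S(p-p')$ is then within $m^C\E^{-Mn}$ of $p-p'$ on $\cU$. We show below that, for each such $S$, with overwhelming probability
\begin{equation}\label{samp}
\nm v_\infty\leq m\,\E^{\Lambda n}\max_i|v(\y_i)|,\qquad\forall v\in\operatorname{span}\{T_{\bnu}:\bnu\in S\},
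\end{equation}
where $\Lambda=3\xi$ for Chebyshev samples and $\Lambda=Mg(\beta)/\alpha$ for uniform samples. This gives $\nm{p-p'}_\infty\leq m^C\E^{-(M-\Lambda)n}$. The proposition follows by choosing $M$, $\beta$ and $\xi$ so that $M-\Lambda>\Gamma-\delta$.

\medskip\noindent\emph{Chebyshev samples.}
Use the basis $L_{\bnu}(\cos\bm\phi)=\prod_j2\cos(\nu_j\phi_j)$, $\bnu\in S$, and write $\y_i=\cos\bm\phi_i$ with independent uniform angles. Then $P=\det(L_{\bnu}(\y_i))_{i\leq r,\,\bnu\in S}$ is a nonzero Laurent polynomial with integer coefficients in the variables $\E^{\mathrm i\phi_{ij}}$. Jensen's formula, applied to one variable at a time, bounds $\bbE\log|P|$ below by the logarithm of the modulus of a nonzero coefficient. Thus $\bbE\log|P|\geq0$. The density of $\varpi$ lies in $L^{3/2}_\varrho$, and $r\leq m_1$. So Lemma \ref{l:random}(i) shows that $\det H_{m_1}\geq|P|^2\geq\E^{-\zeta nm}$ with overwhelming probability, for any fixed $\zeta>0$. Lemma \ref{l:boost} with $u=0$ now gives \eqref{samp}.

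\medskip\noindent\emph{Uniform samples.}
For $j\geq r$, let $I_j$ be the $r$-element subset $I\subseteq\{1,\ldots,j\}$ that maximizes $|\det(T_{\bnu}(\y_i))_{i\in I,\,\bnu\in S}|$. Since $r\geq2$, the squared determinants for different subsets are different nonzero polynomials. So $I_j$ is almost surely unique, and it is uniformly distributed by symmetry.

Let $W(I)\subseteq\cU$ be the set where some Lagrange basis function for the points indexed by $I$ exceeds one in modulus. By maximality, $W(I_m)$ contains no sample. Write $[r]=\{1,\ldots,r\}$. If $I_m=[r]$, then $I_{m_1}=[r]$ and the last $m-m_1$ samples avoid $W([r])$. Therefore
\[
\mathbb P\big(\varrho(W(I_m))>\beta^d\big)\leq\binom mr\binom{m_1}{r}^{-1}(1-\beta^d)^{m-m_1}\leq\Big(\frac{1-\beta^d}{1-r/m_1}\Big)^{m-m_1}\leq\E^{-cm},
\]
because $r/m_1\leq(1-\xi/4)\beta^d$. Outside $W(I_m)$ we have $|v|\leq r\max_i|v(\y_i)|$. Since $v$ has degree at most $Mn/\alpha$, \eqref{remez} gives \eqref{samp}.
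\end{proof}

\subsection{Proof of Proposition \ref{p:Gamma}}

Lemma \ref{l:obstacle} gives $\Gamma(\brho,t)\leq\gamma_{\ba}$ and $\Gamma(\brho,t)<t$. Applying Proposition \ref{p:two}, with $A=\{\ba\}$ and $p'=0$, to the polynomial of Proposition \ref{p:one}(ii) gives $\Gamma(\brho,t)\geq\Gamma_{\{\ba\}}(t)$. It remains to prove the displayed bounds, so let $t=\infty$.

For the lower bound, put $a_j'=\max\{a_j,2\}$ and $r_j=(\cosh a_j-1)/(\cosh a_j'-1)$, and let $\brho'$ and $\Omega'$ correspond to $\ba'$. Given $\x\in\cU$, the map $L\z=(r_jz_j+(1-r_j)x_j)_j$ fixes $\x$ and sends $\cU$ into $\cU$. It sends $\Omega'$ into $\Omega$, by convexity of $|z-1|+|z+1|$. Hence $(\prod_jr_j)^{-1/d}u\circ L$ is a subsolution on $\Omega'$. Using \eqref{calpha}, we get
\[
-u(\x)\geq\Big(\prod_jr_j\Big)^{1/d}\Gamma(\brho',\infty)\geq\frac1{10}\Big(d!\prod_jr_ja_j'\Big)^{1/d}.
\]
Finally, $r_ja_j'\geq a_j\min\{a_j,1\}/3$, since $2(\cosh a-1)\geq a^2$ and $\cosh2-1<3$.

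For the upper bound, let $v_j=\frac\pi2(G-a_j)$ if $a_j>1$, and otherwise let
\[
v_j(z)=\tfrac\pi2|\operatorname{Im}z|+\tfrac\pi4\operatorname{Re}(z^2-1)-\tfrac\pi2\sinh^2a_j .
\]
In the second case, $v_j(\cos(\phi+\mathrm ia_j))\leq-\frac\pi4(\sinh a_j-|\sin\phi|)^2\leq0$. In both cases, then, $v_j$ is subharmonic and nonpositive on the $j$th ellipse. Its Riesz measure is at least $\mathrm dy/2$ on $[-1,1]$, and $M_j:=-v_j(1)\leq2.17\,a_j\min\{a_j,1\}$. Let $\bar M=(\prod_jM_j)^{1/d}$. The function $v=\bar M\sum_jv_j(z_j)/M_j$ has $\MA(v)\geq\mu$, so it is a subsolution. Therefore
\[
\Gamma(\brho,\infty)\leq-v(\bm1)=d\bar M\leq\E\,(d!)^{1/d}\bar M .
\]
Since $2.17\,\E<6$, the proof is complete. \qed

\subsection{Proofs of Theorems \ref{t:main} and \ref{t:all}}

\noindent\emph{Step 1: Reduction to polynomials.}
Since $d_i=\cP_hf(\y_i)+\cP_he_i$, we may replace $f$ by $\cP_hf$. This preserves the class, does not increase $E_2$, and changes the error by at most $E_3$. So assume that $f$ is $\cV_h$-valued. All the exponents are constant for large $t$, so we may also assume that $t<\infty$.

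Put $\tau_m=\exp(-\sqrt\ell\,n)$ and $\eta=E_2+\tau_m$. Let $p_*=\Pi_kf$ and let $\Phi_*\in\cN$ satisfy $p_{\Phi_*}=p_*$. For large $m$ we have $\nm{p_*}_{\bm1/\ell}\leq\nm{p_*}_{\ba}\leq1$. By \eqref{trunc} and \eqref{emul},
\[
\nm{f-p_*}_\infty\leq\tau_m,\qquad\nm{f_\Phi-p_\Phi}_\infty\leq\tau_m\nm{p_\Phi}_{\ba'},\quad\forall\Phi\in\cN,\ \ba'\geq\bm0 .
\]
The vector $\bm e'=(d_i-p_*(\y_i))_i$ has $|\bm e'|_m\leq\eta$. So the value of the objective at $\Phi_*$ is at most
\[
\omega:=2\eta+\cJ(\Phi_*).
\]
Let $\hat\Phi$ be a minimizer and $\hat p=p_{\hat\Phi}$. Both terms of the objective are at most $\omega$ at $\hat\Phi$. In particular, $\nm{\hat p}_{\hat\ba}\leq1+\omega$, where $\hat\ba=\bm1/\ell$ in Theorem \ref{t:main} and $\hat\ba$ is some point of $A$ in Theorem \ref{t:all}. Hence $\nm{f_{\hat\Phi}-\hat p}_\infty\leq\tau_m(1+\omega)\leq\omega$, and
\begin{equation}\label{reduce}
|\hat p-p_*|_m\leq3\omega,\qquad\nm{f-f_{\hat\Phi}}_2\leq\nm{\hat p-p_*}_2+2\omega .
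\end{equation}

\medskip\noindent\emph{Step 2: Proof of Theorem \ref{t:all}.}
Here $\cJ(\Phi_*)=0$, so $\omega\leq4\E^{-tn}$. For every unit vector $v\in\cV_h$, the polynomials $\langle p_*,v\rangle/(12\sqrt m)$ and $\langle\hat p,v\rangle/(12\sqrt m)$ satisfy the hypotheses of Proposition \ref{p:two}. Applying it with $\delta/2$ gives $\nm{\hat p-p_*}_\infty\leq12\sqrt m\,\E^{-(\Gamma-\delta/2)n}$, where $\Gamma$ is the exponent defined there. The event does not depend on $f$ or on the noise. Since $\Gamma\leq t$, the theorem follows from \eqref{reduce}.

\medskip\noindent\emph{Step 3: The ridge regressions.}
From now on $\cJ$ is given by \eqref{J}. For $\theta=(\ba',\lambda)$ write $p_\theta=\cS_\theta\bd$, where $\cS_\theta$ is linear. In the product space with norms $|\cdot|_{\rm tr}$ and $\nm\cdot_{\ba'}$, the pair $(p_\theta,\lambda p_\theta)$ is the orthogonal projection of $(\bd,0)$ onto the subspace of pairs $(p,\lambda p)$. Projecting $(\bd,0)$, $(\bm e',0)$ and $(\bd,0)-(p_*,\lambda p_*)$ gives
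\begin{equation}\label{ridge}
Q_\theta(p_\theta)\leq|\bd|_m,\qquad Q_\theta(\cS_\theta\bm e')\leq\eta,\qquad Q_\theta(p_\theta-p_*)\leq\eta+\lambda\nm{p_*}_{\ba'} .
\end{equation}
Testing with a constant polynomial shows that $\kappa_\theta\geq1/\sqrt2$.

\medskip\noindent\emph{Step 4: For fixed $f$, the target has a small penalty.}
The polynomial
\[
v_\theta=p_*-\cS_\theta(p_*(\y_i))_i=p_*-p_\theta+\cS_\theta\bm e'
\]
depends only on $f$ and the first $m'$ points, and not on the noise. Condition on those points, and apply \eqref{large} on $\cU$ with $\vartheta=n/(3k\log m)\geq1/(6\ell\log m)$. Then, for every $\theta\in\Theta$, some held-out point satisfies $\nm{v_\theta(\y_i)}_\cV\geq B^{-1/2}\nm{v_\theta}_\infty$, except with probability at most
\[
|\Theta|\exp\big(-(2/\pi)^d\vartheta^{2d}m/\ell\big)\leq\tfrac12\exp(-m/\log^{3d}m).
\]
On this event, $\nm{v_\theta}_2\leq\sqrt{mB}\,|v_\theta|_m$. For every noise vector, \eqref{ridge} and \eqref{nik} therefore give
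\[
\nm{p_*-p_\theta}_2\leq\sqrt{mB}\big(R_\theta+\eta+(k+1)^d\kappa_\theta\eta\big)+\kappa_\theta\eta\leq B(R_\theta+\kappa_\theta\eta),
\]
since $\sqrt B$ grows faster than any power of $m$. This holds for all $\theta$, including those with the wrong anisotropy. Hence $\cJ(\Phi_*)\leq\eta$ and $\cJ(\hat\Phi)\leq\omega\leq3\eta$. By the definition of $\cJ$,
\begin{equation}\label{oracle}
\nm{\hat p-p_\theta}_2\leq B(R_\theta+3\kappa_\theta\eta),\qquad\forall\theta\in\Theta .
\end{equation}

\medskip\noindent\emph{Step 5: Proof of Theorem \ref{t:main}(i).}
Let $\Gamma$ be the asserted exponent. Choose $a_j'=\lfloor ka_j\rfloor/k$ and $\lambda=\E^{-\lceil tn\rceil}$. For large $m$ we have $\theta=(\ba',\lambda)\in\Theta$ and $\eta\leq2\E^{-tn}\leq6\lambda$. By \eqref{ridge} and \eqref{nik},
\[
\nm{p_\theta-p_*}_2\leq7\kappa_\theta\lambda,\qquad R_\theta\leq\eta+7(k+1)^d\kappa_\theta\lambda .
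\]
Combining these with \eqref{reduce} and \eqref{oracle} yields
\begin{equation}\label{almost}
\nm{f-f_{\hat\Phi}}_2\leq m^CB\,\kappa_\theta\lambda .
\end{equation}
Let $p$ be a real polynomial of degree at most $k$ with $Q_\theta(p)\leq\lambda$. Then $|p(\y_i)|\leq\sqrt m\,\E^{-tn}$ for $i\leq m'$. Also $\nm p_{\ba}\leq\E\nm p_{\ba'}\leq\E$, because $0\leq a_j-a_j'\leq1/k$. Apply Proposition \ref{p:one}(i) to $p/(\E\sqrt m)$, with $m'$ in place of $m$ and $\delta/4$ in place of $\delta$. For Chebyshev samples, use instead Proposition \ref{p:two} with $A=\{\ba\}$ and $p'=0$. Since $m'/m\to1$, we obtain $\kappa_\theta\lambda\leq\E^{-(\Gamma-\delta/2)n}$ with overwhelming probability. As $m^CB=\E^{o(n)}$, the bound \eqref{mainbound} follows from \eqref{almost}, with the stated probability.

\medskip\noindent\emph{Step 6: Proof of Theorem \ref{t:main}(ii).}
Here we do not use the event of Step 4. By \eqref{ridge}, $\nm{p_\theta}_2\leq\kappa_\theta(1+E_2)$, while $\nm{p_*}_2\leq2\leq3\kappa_\theta$. So $\cJ(\Phi_*)\leq(4+E_2)/B$ for all $f$, all points and all noise. For large $m$ we have $\tau_m\leq B^{-1}\leq\E^{-\sqrt n}\leq E_1$, and therefore $\omega\leq3E_2+6E_1$.

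Let $q+1=\lfloor(m/(10\log(2m/\varepsilon)))^{1/(2d)}\rfloor$. The matrix Chernoff bound of \cite[Thm.~1]{CDL13} shows that $\nm p_2\leq\sqrt2\,|p|_m$ for all real polynomials of degree at most $q$, except with probability at most
\[
2(q+1)^d\exp\big(-m/(10(q+1)^{2d})\big)\leq\varepsilon .
\]
This inequality extends to $\cV_h$-valued polynomials by expanding in an orthonormal basis.

For $m\geq m_0(d)$ we have $q\geq\ell^3\widetilde m^{1/(2d)}$, and so $q/\ell\geq q^{2/3}$. Hence \eqref{trunc}, with $\bm1/\ell$ in place of $\ba$ and $T=q/\ell$, gives
\[
\nm{v-\Pi_qv}_\infty\leq\E^{-q/(2\ell)}\nm v_{\bm1/\ell}\leq E_1\nm v_{\bm1/\ell}
\]
for every polynomial $v$. Take $v=\hat p-p_*$, which has $\nm v_{\bm1/\ell}\leq2+\omega$ and $|v|_m\leq3\omega$. Then
\[
\nm v_2\leq3\sqrt2\,\omega+(1+\sqrt2)(2+\omega)E_1 .
\]
Together with \eqref{reduce} and $E_1\leq1$, this proves (ii) with a universal constant. \qed

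\subsection{Proof of Theorem \ref{t:lower}}

We construct real-valued functions and noise, and multiply them by a fixed unit vector of $\cV_h$.

\medskip\noindent\emph{Part (ii).}
It suffices to find real polynomials $p,p'\in\cB(A)$ with
\begin{equation}\label{pair}
\max_i|(p-p')(\y_i)|\leq\E^{-tn},\qquad\nm{p-p'}_2\geq2\E^{-(\min\{t,\gamma_A\}+\delta)n}.
\end{equation}
Indeed, the exact samples of $p$ are then admissible noisy samples of $p'$, so the method errs by at least $\nm{p-p'}_2/2$ on one of the two.

If $t\leq\gamma_A$, take $p=\E^{-tn}$ and $p'=0$. Otherwise, let $\ba,\ba'$ attain the minimum defining $\gamma_A$, and put $M=\gamma_A+\delta/2$. The set $S=\bbN_0^d\cap Mn(\Sigma_{\ba}\cup\Sigma_{\ba'})$ has $|S|/m\to(M/\gamma_A)^d>1$. So some $v=\sum_{\bnu\in S}c_{\bnu}T_{\bnu}$ with $\sum c_{\bnu}^2=1$ vanishes at all the samples. We have $\nm v_\infty\geq1$, and hence $\nm v_2\geq m^{-C}$ by \eqref{nik}. Split the terms as $v=v_1-v_2$, where $v_1$ has indices in $Mn\Sigma_{\ba}$ and $v_2$ has indices in $Mn\Sigma_{\ba'}$. Then $\nm{v_1}_{\ba}\leq\E^{Mn}$ and $\nm{v_2}_{\ba'}\leq\E^{Mn}$. By \eqref{nik}, dividing both by $(2^d|S|)^{1/2}\E^{Mn}$ gives polynomials in $\cB(A)$, of degree at most $Cn$, that satisfy \eqref{pair}.

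\medskip\noindent\emph{Part (i).}
Let $\Gamma$ be the asserted exponent. With overwhelming probability there is a real polynomial $p_0$, of degree at most a deterministic $q\leq Cn$, such that
\[
\sup_{\cE_{\brho}}|p_0|\leq1,\qquad\max_i|p_0(\y_i)|\leq\E^{-tn},\qquad\nm{p_0}_2\geq\E^{-(\Gamma+\delta/2)n}.
\]
For uniform samples this is Proposition \ref{p:one}(ii). For Chebyshev samples, take $p_0=(p-p')/2$ from \eqref{pair}, with $A=\{\ba\}$ and $\delta/2$ in place of $\delta$.

Since $p_0$ depends on the points, we use an averaging argument to obtain a fixed target. Let
\[
\cK=\{(p,\bm e):p\text{ real of degree at most }q,\ \sup\nolimits_{\cE_{\brho}}|p|\leq1,\ \max\nolimits_i|e_i|\leq\E^{-tn}\}.
\]
This is a symmetric convex body in its linear span, whose dimension is $r\leq Cm$. Fix sample points for which $p_0$ exists, and let $\mathcal G\subseteq\cK$ be the set of pairs on which the method has error less than $\E^{-(\Gamma+\delta)n}$.

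The vector $v=(p_0,-(p_0(\y_i))_i)$ lies in $\cK$, and adding a multiple of it to a pair does not change the data. Since $\nm{p_0}_2/(mr)>2\E^{-(\Gamma+\delta)n}$, the sets $\mathcal G+jv/(mr)$, $j=1,\ldots,m$, are pairwise disjoint. They all lie in $(1+1/r)\cK$, so $\vol(\mathcal G)\leq(\E/m)\vol(\cK)$.

Now draw $(p,\bm e)$ uniformly from $\cK$, independently of the samples. The error is less than $\E^{-(\Gamma+\delta)n}$ with probability at most $\E/m+\E^{-cm}\leq3/m$. By Fubini's theorem, the same bound holds for some fixed $(p,\bm e)\in\cK$. \qed

\end{document}
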